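# Spurious factors in large datasets with persistent random scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Dendramis, Giraitis and Kapetanios (2020) show that thresholding recovers a sparse time-varying covariance matrix when the data are multiplied by a persistent random scale, however that scale depends on the shocks. They suggest relaxing sparsity by first extracting principal components. We determine how much robustness survives this step.

Consider $p$ series observed $T$ times, with $p$ at most polynomial in $T$, independent standardised sub-Gaussian shocks, and a bounded diagonal scale with smoothness constant $L$. The outlying sample eigenvalues add up to at most $(p/T)\Lambda_T^2$, times a random factor with mean at most $1+o(1)$. Under the smoothness assumption of that paper, $\Lambda_T^2$ is zero for a predictable scale. It is asymptotically $L^2\log T$ for a non-anticipating scale and $L^2\log^3T/(3\pi^2)$ in general.

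Whenever the bound dominates $1+p/T$, it is attained, constant included, by independent series with Gaussian shocks and volatilities that tend uniformly to one. For $p$ proportional to $T$, the Bai–Ng criterion can therefore report of order $\log^2T$ factors where there are none. A scale with two non-zero entries per row can reproduce a Gaussian factor model whose strength has the order of the bound, so that no test can tell the two apart.

**Keywords:** large covariance matrix, random scaling, spurious factors, principal components, exponential inequalities, identification.

**JEL classification:** C13; C38; C55.

## 1 Introduction

This paper asks how many factors persistent stochastic volatility can create in a large panel that has none. The question arises from Dendramis, Giraitis and Kapetanios (2020), henceforth DGK. Their Theorem 4 covers data $\mathbf y_t=\mathbf H_t\mathbf x_t$, where $\mathbf H_t$ is a sparse random matrix whose entries move like rescaled random walks. Unusually, the scale may depend on the shocks $\mathbf x_t$ in any way.

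The theorem requires a sparse covariance matrix. To relax this, DGK propose extracting factors by principal components, as in Fan, Liao and Mincheva (2013), and leave the theory for later work. Their empirical study uses such a procedure, with the number of factors chosen by the criterion of Bai and Ng (2002).

Such procedures rely on the sample covariance matrix of the noise having norm $O_P(1+p/T)$. This holds for independent entries with bounded fourth moments, see Latała (2005), and is a standard assumption in panel models, see Moon and Weidner (2015). The closest upper bound to ours that we know is that of Franguridi and Moon (2022). They control the norm uniformly over a parameter by a chaining functional, up to an unspecified constant.

Spurious factors are known to arise from integrated data, see Onatski and Wang (2021), and from heavy tails, see Hu, Xie, Zhang and Zhou (2025). Heiny and Mikosch (2020) study sample eigenvalues under heavy-tailed stochastic volatility, and Ding and Zheng (2022) study the spectral distribution under BEKK dynamics. Our mechanism differs from all of these. The data have thin tails and almost constant variance, and only the dependence between scale and shocks matters.

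We obtain three results, for independent standardised sub-Gaussian shocks, a bounded sparse scale and polynomial dimension.

1. The outlying eigenvalues share a budget, which we compute for predictable, non-anticipating and unrestricted scales.
2. For a diagonal scale and Gaussian shocks the budget is sharp, including its constant, whenever it dominates $1+p/T$. It can be divided among many eigenvalues, which gives the worst-case number of factors selected by information criteria.
3. With two entries per row, the scale can imitate a Gaussian factor model with a fixed share of the budget. No change of estimator removes the problem.

The proofs use several classical ideas. A logarithmic loss when integrand and integrator both have smoothness $1/2$ is the borderline case of Young (1936), and we measure it through the duality of the Sobolev norms of orders $\pm1/2$. We also use chaining (Dudley, 1967), the Rademacher–Menshov decomposition and Liouville's theorem on volume-preserving flows.

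Section 2 states the main results. Section 3 draws the consequences for factor selection and portfolios. Section 4 presents the inequalities behind the upper bound, and Section 5 concludes. The proofs are in the Supplement.

## 2 Outlying eigenvalues

Let

$$\mathbf y_t=\mathbf H_t\mathbf x_t,\qquad \mathbf H_t=(h_{ij,t}),\qquad t=1,\dots,T, \tag{1}$$

be $p$-dimensional. Denote by $\lambda_1\ge\lambda_2\ge\cdots$ the eigenvalues of

$$\widehat\Sigma=T^{-1}\sum_{t=1}^T(\mathbf y_t-\bar{\mathbf y})(\mathbf y_t-\bar{\mathbf y})'.$$

As in DGK, $p,T\to\infty$ and $T\ge cp^{\varepsilon}$ for some $c,\varepsilon>0$. We write "w.h.p." for "with probability tending to one". The constants in the assumptions do not depend on $p$ or $T$, and generic constants $C$ depend only on them.

**Assumption X.** The $x_{it}$ are independent, with $Ex_{it}=0$, $Ex_{it}^2=1$ and $E\exp(x_{it}^2/C_0^2)\le2$.

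The matrix estimated by DGK is then $\Sigma_t=\mathbf H_t\mathbf H_t'$. Throughout, either $d_t=t$ for all $t$, or $d_t=T$ for all $t$.

**Assumption S.** (i) The non-zero entries of all $\mathbf H_t$ lie in a non-random pattern with at most $n_H$ positions in each row and column, and $|h_{ij,t}|\le C_0$.

(ii) For $s<t$ and some $L,\alpha>0$,

$$|h_{ij,t}-h_{ij,s}|=\Big(\frac{t-s}{d_t}\Big)^{1/2}\xi_{ij,ts},\qquad E\xi_{ij,ts}^2\le L^2,\qquad E\exp\{(\xi_{ij,ts}/C_0)^\alpha\}\le2. \tag{2}$$

With $d_t=t$, (2) is the smoothness condition in Assumption H of DGK, with a name given to the second moment. With $d_t=T$ it is their stronger condition (55). By (i), $\Sigma_t$ is sparse and has bounded norm, so it contains no factors.

Let $(\mathcal F_t)$ be a filtration such that $\mathbf x_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. The scale is *predictable* if $\mathbf H_t$ is $\mathcal F_{t-1}$-measurable, and *adapted* (non-anticipating) if it is $\mathcal F_t$-measurable. It is *unrestricted* if, as in DGK, nothing is assumed. Define $\Lambda_T\ge0$ as follows.

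| Scale | $\Lambda_T^2$ | Asymptotics for $d_t=t$ | Value for $d_t=T$ |
|---|---|---|---|
| predictable | $0$ | $0$ | $0$ |
| adapted | $L^2\sum_t 1/d_t$ | $L^2\log T$ | $L^2$ |
| unrestricted | $(L/\pi)^2\sum_t(\log d_t)^2/d_t$ | $L^2\log^3T/(3\pi^2)$ | $L^2\log^2T/\pi^2$ |

**The upper bound.**

**Theorem 1** *Let Assumptions X and S hold. There are random variables $\zeta_T\ge0$ with $E\zeta_T^2\le1+o(1)$ such that w.h.p., for all $k$,*

$$(\lambda_1+\dots+\lambda_k)^{1/2}\le C\sqrt{k(1+p/T)}+n_H\zeta_T\Lambda_T\sqrt{p/T}. \tag{3}$$

Fix any $\omega_T\to\infty$, and call $\lambda_j$ *outlying* if $\lambda_j>\omega_T(1+p/T)$. Taking $k$ to be the number of outlying eigenvalues, (3) gives, w.h.p.,

$$\sum_{\lambda_j\text{ outlying}}\lambda_j\le(1+o(1))\,n_H^2\zeta_T^2\,\frac pT\Lambda_T^2. \tag{4}$$

The factor $\zeta_T$ is random because (2) allows all volatilities to share a random amplitude.

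**Sharpness.**

**Theorem 2** *Fix $L>0$ and either choice of $d_t$, and consider the adapted or the unrestricted case. Let $k\le\log^4T$, and let $p_1\ge\dots\ge p_k\ge1$ be integers with sum at most $p$. There is a model (1) with i.i.d. $N(0,1)$ shocks and a diagonal scale of that type, satisfying Assumption S with $\alpha=2$, such that:*

*(i) the $p$ series are mutually independent and have mean zero;*

*(ii) $|h_{ii,t}-1|\le1/\log T$ for all $i,t$;*

*(iii) w.h.p., for all $j\le k$,*

$$\lambda_j^{1/2}\ge(1-o(1))\Lambda_T\sqrt{p_j/T}-C\sqrt{1+p/T}. \tag{5}$$

Hence, when $p\Lambda_T^2/(p+T)\to\infty$, the constant in (4) is exact for $n_H=1$. Moreover, $\|\widehat\Sigma\|=O_P(1+p/T)$ holds for every model satisfying Assumptions X and S if and only if $p\Lambda_T^2=O(p+T)$. In the setting of DGK, with an unrestricted scale and $d_t=t$, this means $p=O(T/\log^3T)$.

**Imitation of a factor model.** Theorem 2 concerns the sample covariance matrix. The next result applies to every procedure.

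**Theorem 3** *Fix $L>0$ and either choice of $d_t$, consider the adapted or the unrestricted case, and let $p$ be even. There are numbers $\mu_t\ge0$ with $\sum_t\mu_t^2\sim\Lambda_T^2$, constant in $t$ when $d_t=T$, with the following property.*

*Let $\mathbf B$ be any $p\times r$ matrix whose rows have norm at most $1/2$. For large $T$ there is a model (1) with i.i.d. $N(0,1)$ shocks and a scale of that type, satisfying Assumption S with $n_H=2$ and $\alpha=2/5$, such that $\Sigma_t$ is diagonal, $\|\Sigma_t-\mathbf I\|\le3/\log^2T$, and w.h.p.*

$$\mathbf H_t\mathbf x_t=\mu_t\mathbf B\mathbf f_t+\mathbf u_t\qquad\text{for all }t\le T. \tag{6}$$

*Here the vectors $(\mathbf f_t',\mathbf u_t')'$ are i.i.d. $N(0,\mathbf I_{r+p})$.*

Diverging eigenvalues already occur when the process in Example 5(a) of DGK is driven by the series' own shocks.

**Example 4** Let the shocks be i.i.d. $N(0,1)$ and let $\mathbf H_t$ be diagonal with entries $h_{it}=\varphi(t^{-1/2}\sum_{s\le t}x_{is})$. Assume that $\varphi$ is bounded and Lipschitz, with $b=E\varphi'(x_{11})\ne0$. This scale is adapted and satisfies Assumption S with $d_t=t$, and

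$$\lambda_1\ge(1+o_P(1))\,b^2(p/T)\log T.$$

To see this, note that $Ey_{it}=bt^{-1/2}$ by Gaussian integration by parts. Let $v$ be the sequence $(t^{-1/2})_{t\le T}$, demeaned and scaled to unit length. The variables $z_i=\sum_tv_ty_{it}$ are i.i.d., with $(Ez_i)^2\sim b^2\log T$.

Put $h_{i0}=0$ and write $h_{it}=h_{i,t-1}+(h_{it}-h_{i,t-1})$. This gives $(Ez_i^2)^{1/2}\le C+C\sum_t|v_t|t^{-1/2}\le C\sqrt{\log T}$. The claim follows from $T\lambda_1\ge p^{-1}(\sum_iz_i)^2$ and Chebyshev's inequality.

## 3 Implications for factor-augmented estimation

### 3.1 Selecting the number of factors

Consider the criterion

$$\widehat K=\arg\min_{0\le K\le K_{\max}}\Big\{\log\Big(p^{-1}\sum_{j>K}\lambda_j\Big)+K\gamma_T\Big\},$$

where $K_{\max}\ge1$, $K_{\max}\gamma_T\to0$ and $\gamma_T\min(p,T)\to\infty$. In model (1) the correct answer is zero. Set

$$K_T=\frac{\Lambda_T^2}{T\gamma_T}.$$

**Corollary 5** *(a) Let Assumptions X and S hold with $n_H=1$, and let $p^{-1}\operatorname{tr}\widehat\Sigma\to_P1$. Then w.h.p. $\widehat K\le(1+o_P(1))\zeta_T^2K_T$. In particular, $P(\widehat K=0)\to1$ if $K_T\to0$.*

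*(b) In the adapted and unrestricted cases, for each $\delta\in(0,1)$ there is a model as in Theorem 2 with $p^{-1}\operatorname{tr}\widehat\Sigma\to_P1$ and, w.h.p.,*

$$\widehat K\ge\min\{K_{\max},\lfloor(1-\delta)K_T\rfloor\}.$$

Criterion (34) of DGK has $\gamma_T=\frac{p+T}{pT}\log\frac{pT}{p+T}$. Suppose that $d_t=t$ and $p/T\to c_*\in(0,\infty)$. For an unrestricted scale,

$$K_T\sim\frac{c_*}{1+c_*}\,\frac{L^2}{3\pi^2}\log^2T.$$

For an adapted scale, $K_T\to c_*L^2/(1+c_*)$. The criterion can then fail without any anticipation, as soon as this limit exceeds one.

Theorem 4 of DGK applies to all these examples, with $\operatorname{var}(\mathbf x_t)=\mathbf I$. The failure is thus caused by the factor step alone. Part (a) shows how to avoid spurious factors: the penalty should also dominate $\Lambda_T^2/T$.

### 3.2 Identification and portfolios

**Corollary 6** *Let $p$ be even.*

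*(a) For any test between the model of Theorem 3 and the factor model on the right of (6), the two error probabilities sum to at least $1-o(1)$.*

*(b) Let $p\ge c_1T/\log^2T$ for some $c_1>0$. There are a fixed $\theta\in(0,1]$ and two models satisfying Assumptions M and H of DGK, with $n_H\le2$ and i.i.d. Gaussian $\mathbf x_t$, in which $\operatorname{var}(\mathbf x_t)$ is $\mathbf I$ and $\mathbf I+\theta p^{-1}\mathbf 1\mathbf 1'$ respectively. No estimator of $\Sigma_t=\mathbf H_t\operatorname{var}(\mathbf x_t)\mathbf H_t'$, or of its inverse, is consistent in spectral norm in both.*

So Theorem 4 of DGK cannot be extended to allow one non-sparse component of rank one and bounded norm. This is true even for $T/\log^2T\le p=o(T)$, where the sample covariance matrix of i.i.d. Gaussian data with bounded spectrum is consistent without sparsity.

For $\mathbf B=\mathbf 1/2$, the average covariance matrix of the factor in (6) has norm $(1+o(1))p\Lambda_T^2/(4T)$. Conversely, add to (1) a component whose sample covariance matrix has norm of larger order than $1+(1+\Lambda_T^2)p/T$. By Theorem 1 and the triangle inequality, $\lambda_1$ detects it. The detection boundary therefore has exact order $p\Lambda_T^2/T$ whenever this dominates $1+p/T$.

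The same example limits diversification. Take an unrestricted scale and $d_t=T$. According to $\Sigma_t$, the equally weighted portfolio has variance $(1+o(1))/p$, which is asymptotically the minimum. Yet w.h.p. its returns coincide with an i.i.d. Gaussian sample of variance

$$\frac1p+(1+o(1))\frac{L^2\log^2T}{4\pi^2T}.$$

## 4 Inequalities for randomly scaled matrices

In this section Assumption X holds. We write $\mathbf X=(x_{it})$ for the $p\times T$ matrix of shocks, $\circ$ for the entrywise product and $s_j(\cdot)$ for singular values. We use the norm

$$\|\mathbf A\|_{(k)}=\Big(\sum_{j\le k}s_j^2(\mathbf A)\Big)^{1/2}=\max\{\|\mathbf AF\|_F:\ F\in\mathbb R^{T\times k},\ \|F\|\le1\}.$$

### 4.1 Predictable and slowly varying scales

The first lemma is the standard net bound.

**Lemma 1** *Let $v=(v_{it})$ be non-random or predictable, with $|v_{it}|\le\delta$. For all $k\ge1$ and $z\ge0$,*

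$$P\big(\|v\circ\mathbf X\|_{(k)}>C\delta\{\sqrt{k(p+T)}+z\}\big)\le e^{-z^2}.$$

In particular, $\|\mathbf X\|\le C\sqrt{p+T}$ w.h.p.

Fix non-random knots $1=t_0<\dots<t_N=T$ and put $J=\lceil\log_2N\rceil+1$. Let $V_i(v)$ be the largest sum of squared increments of row $i$ of $v$ along a subsequence of the knots.

**Lemma 2** *Let $W\ge p$ be non-random. W.h.p., the bound*

$$\|v\circ\mathbf X\|_{(k)}\le C\sqrt{k(p+T)}+CJ^{3/2}\sqrt W$$

*holds for all $k$ and all arrays $v$ whose rows are linear between the knots and satisfy $|v_{it}|\le C_0$ and $\sum_iV_i(v)\le W$.*

### 4.2 Rapidly varying scales

Partition $\{1,\dots,T\}$ into non-random blocks $b$. Give each block a non-random positive definite matrix $\Gamma_b$ with unit diagonal. For an array $g$, let $g_{ib}$ be the part of row $i$ in block $b$, and put

$$\mathcal E_{ib}=g_{ib}'\Gamma_b^{-1}g_{ib},\qquad\mathcal E_i=\sum_b\mathcal E_{ib}.$$

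**Lemma 3** *Let $1/T\le\eta\le1$. W.h.p., for all $k$ and all arrays $g$,*

$$\|g\circ\mathbf X\|_{(k)}\le\Big(\sum_i\mathcal E_i\Big)^{1/2}+C\sqrt{k(p+T)}\Big\{\eta\big(\log T\max_i\mathcal E_i\big)^{1/2}+\eta^{-1}\big(k\max_{i,b}\mathcal E_{ib}\big)^{1/2}\Big\}.$$

The leading term has constant one and does not involve $k$. Since the bound is uniform in $g$, the array may depend on $\mathbf X$. The last lemma supplies the matrices $\Gamma_b$.

**Lemma 4** *For each $m\ge2$ there is an $m\times m$ positive definite matrix $\Gamma$ with unit diagonal and the following property. Suppose that $E(h_t-h_s)^2\le\sigma^2|t-s|$ for $0\le s,t\le m$, and put $g_t=h_t-h_0-(t/m)(h_m-h_0)$. Then $g=(g_1,\dots,g_m)'$ satisfies*

$$E\,g'\Gamma^{-1}g\le\pi^{-2}\sigma^2m(\log m+C)^2,$$

*where $C$ is an absolute constant.*

## 5 Conclusion

Entrywise thresholding tolerates arbitrary dependence between a persistent scale and the shocks. Principal components do not, because small biases in individual series can align across the panel. For independent sub-Gaussian shocks and a bounded diagonal scale we have found the exact worst-case size of this effect, whenever it dominates the usual noise level. We have also shown that two entries per row turn it into a failure of identification.

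Two questions remain open. Our upper bound does not cover dependent shocks, and the detection boundary is determined only up to a constant factor.

# Supplement

Section A proves the lemmas of Section 4, and Section B proves the theorems and corollaries. Section C contains two auxiliary results. We write $\ell=\log T$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

We use the following volume bound. For $\delta\le1$, a subset of the unit ball of an $n$-dimensional normed space contains a $\delta$-net with at most $(1+2/\delta)^n$ points.

## A. Proofs of Lemmas 1–4

**Proof of Lemma 1.** We have $\|\mathbf A\|_{(k)}=\max\operatorname{tr}(U'\mathbf AF)$ over $\|U\|_F\le1$ and $\|F\|\le1$. Take $1/4$-nets of these two balls, of sizes at most $9^{pk}$ and $9^{Tk}$. By bilinearity, the maximum over the nets is at least half of the full maximum.

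For fixed $U,F$, the trace equals $\sum_{i,t}(UF')_{it}v_{it}x_{it}$, and $\|UF'\|_F\le1$. Conditioning successively on $\mathcal F_{T-1},\mathcal F_{T-2},\dots$ bounds its moment generating function at $u$ by $\exp(C\delta^2u^2)$. Chernoff's inequality and a union bound finish the proof. $\square$

**Proof of Lemma 2.** Put $\delta_q=C_02^{-q}$ and $v^{(0)}=0$. For $q\ge1$, define each row of $v^{(q)}$ on the knots as follows. At $t_0$, round $v$ to the nearest multiple of $\delta_q$. Keep this value until it differs from $v$ by more than $\delta_q$, then round again, and so on. Interpolate linearly between knots. Then $|v^{(q)}_{it}-v_{it}|\le\delta_q$ for all $i,t$ and $q\ge0$.

Between consecutive roundings in a row, $v$ moves by more than $\delta_q/2$. The total number of roundings is therefore at most

$$\min\{p+4W/\delta_q^2,\ p(N+1)\}.$$

The array $v^{(q)}$ is determined by the list of pairs (knot, value) at the roundings, since each row starts at $t_0$. Each pair takes at most $(N+1)(2^{q+1}+1)$ values. Hence $v^{(q)}-v^{(q-1)}$ belongs to a non-random family of arrays with entries bounded by $3\delta_q$ and with log-cardinality at most

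$$Q_q=C\min(4^qW,pN)(J+q).$$

Apply Lemma 1 to each member with $z^2=Q_q+q+k(p+T)$. The failure probabilities, summed over members, $q$ and $k$, tend to zero. Summing the resulting bounds over $q$ gives

$$\|v\circ\mathbf X\|_{(k)}\le C\sqrt{k(p+T)}+C\sum_{q\ge1}2^{-q}\sqrt{Q_q}.$$

The terms with $q\le J$ contribute at most $CJ^{3/2}\sqrt W$. Since $2^J\ge N$, the others contribute at most $C\sqrt{pJ}$. $\square$

**Proof of Lemma 3.** We use Theorem 2.1 of Rudelson and Vershynin (2013). If the vector $x$ has independent entries as in Assumption X and $\mathbf A$ is non-random, then

$$P\big(\big||\mathbf Ax|-\|\mathbf A\|_F\big|>z\big)\le2\exp\{-z^2/(C\|\mathbf A\|^2)\},\qquad z\ge0. \tag{A.1}$$

Let $\Gamma$ be block diagonal with blocks $\Gamma_b$. Let $x_i$ be row $i$ of $\mathbf X$, and let $F_b$ consist of the rows of $F$ in block $b$. We work on the event $\|\mathbf X\|\le C\sqrt{p+T}$.

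*Step 1: a uniform bound.* Let $\mathcal Z_k$ be the set of $(F,u_1,\dots,u_p)$ with $F\in\mathbb R^{T\times k}$, $\|F\|\le1$, $\max_b\|F_b\|_F\le\eta$, $u_i\in\mathbb R^k$ and $|u_i|\le1$. On this set define

$$Z=\Big\{\sum_i\big(|\Gamma^{1/2}\operatorname{diag}(Fu_i)x_i|-1\big)_+^2\Big\}^{1/2}.$$

Since $\Gamma$ has unit diagonal, the block diagonal matrix $\Gamma^{1/2}\operatorname{diag}(Fu_i)$ has Frobenius norm $|Fu_i|\le1$. Each of its blocks has Frobenius norm at most $\eta$, so its spectral norm is at most $\eta$. By (A.1) and independence of the rows,

$$E\exp\{Z^2/(C\eta^2)\}\le2^p$$

at each point of $\mathcal Z_k$.

In the norm $\max(\|F\|,\max_i|u_i|)$, the function $Z$ is Lipschitz on $\mathcal Z_k$ with constant $2\sqrt{pT}\|\mathbf X\|$, because $\|\Gamma\|\le T$. Take a net of mesh $\eta/\sqrt{pT}$. Its log-cardinality is at most $Ck(p+T)\ell$. Markov's inequality and a union bound over the net and $k$ give, w.h.p.,

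$$\sup_{\mathcal Z_k}Z\le C\eta\sqrt{k(p+T)\ell}\qquad\text{for all }k. \tag{A.2}$$

*Step 2: light blocks.* Given $F$ with $\|F\|\le1$, write $F=F^{(1)}+F^{(2)}$, where $F^{(1)}$ keeps the blocks with $\|F_b\|_F\le\eta$ and is zero elsewhere. For some unit vector $u_i$, row $i$ of $(g\circ\mathbf X)F^{(1)}$ has norm

$$g_i'\operatorname{diag}(F^{(1)}u_i)x_i\le\mathcal E_i^{1/2}\,|\Gamma^{1/2}\operatorname{diag}(F^{(1)}u_i)x_i|.$$

By Minkowski's inequality,

$$\|(g\circ\mathbf X)F^{(1)}\|_F\le\Big(\sum_i\mathcal E_i\Big)^{1/2}+\big(\max_i\mathcal E_i\big)^{1/2}\sup_{\mathcal Z_k}Z.$$

*Step 3: heavy blocks.* Let $\mathbf X_b$ consist of the columns of $\mathbf X$ in block $b$. For a vector $f$ indexed by $b$, the same Cauchy–Schwarz step gives

$$|(g\circ\mathbf X)_bf|^2\le\max_i\mathcal E_{ib}\,\|\mathbf X_b\operatorname{diag}(f)\Gamma_b^{1/2}\|_F^2\le\max_i\mathcal E_{ib}\,\|\mathbf X\|^2|f|^2.$$

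The blocks kept in $F^{(2)}$ satisfy $\sum_b\|F_b\|_F\le\|F\|_F^2/\eta\le k/\eta$. Hence

$$\|(g\circ\mathbf X)F^{(2)}\|_F\le(k/\eta)\,\|\mathbf X\|\max_{i,b}\mathcal E_{ib}^{1/2}.$$

Together with Step 2 and (A.2), this proves the lemma. $\square$

**Proof of Lemma 4.** Since $g_0=g_m=0$, we regard $g$ as a function on $\mathbb Z/m\mathbb Z$, with unitary Fourier transform $\hat g$. Let $\mathbf A$ be the real symmetric circulant matrix with eigenvalues $\nu_0=1$ and $\nu_j=j(m-j)/m$ for $1\le j<m$. The diagonal entries of $\mathbf A^{-1}$ equal

$$w=m^{-1}\sum_j\nu_j^{-1}\le(2\log m+3)/m.$$

Take $\Gamma=\mathbf A^{-1}/w$. It suffices to show that

$$E\,g'\mathbf Ag\le\frac{\sigma^2m^2}{2\pi^2}(\log m+C). \tag{A.3}$$

Let $S_k=\sum_t(g_{t+k}-g_t)^2=4\sum_j\sin^2(\pi jk/m)|\hat g_j|^2$. Parseval's identity for the indicator of $j$ consecutive points gives

$$\sum_{k=1}^{m-1}\frac{\sin^2(\pi jk/m)}{\sin^2(\pi k/m)}=j(m-j).$$

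Using $S_k=S_{m-k}$ and $\sin^{-2}u\le u^{-2}+1$ on $(0,\pi/2]$, we obtain

$$g'\mathbf Ag=|\hat g_0|^2+\frac1{4m}\sum_{k=1}^{m-1}\frac{S_k}{\sin^2(\pi k/m)}\le|g|^2+\frac1{2m}\sum_{k\le m/2}S_k\Big(\frac{m^2}{\pi^2k^2}+1\Big).$$

If $0\le t<t+k\le m$, then $\|g_{t+k}-g_t\|_2\le\sigma\sqrt k(1+\sqrt{k/m})$. Fewer than $k$ cyclic increments pass through zero, and splitting each of them there bounds its norm by $4\sigma\sqrt k$. Therefore

$$ES_k\le\sigma^2km(1+19\sqrt{k/m}),\qquad E|g|^2\le4\sigma^2m^2.$$

Summing over $k$ gives (A.3). $\square$

## B. Proofs of the theorems and corollaries

Write $\mathbf Y=(y_{it})$ and $\boldsymbol\Pi=\mathbf I-T^{-1}\mathbf 1\mathbf 1'$. Then $T\lambda_j=s_j^2(\mathbf Y\boldsymbol\Pi)\le s_j^2(\mathbf Y)$.

**Proof of Theorem 1.** By König's edge-colouring theorem, the pattern in Assumption S is a disjoint union of $n_H$ matchings. So $\mathbf Y$ is a sum of $n_H$ arrays, each a row permutation of $\mathbf X$ multiplied by a diagonal scale. By the triangle inequality, and averaging the corresponding variables $\zeta_T$, we may assume that $\mathbf Y=h\circ\mathbf X$. We must show that w.h.p.

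$$\|\mathbf Y\|_{(k)}\le C\sqrt{k(p+T)}+\zeta_T\sqrt p\,\Lambda_T. \tag{B.1}$$

It suffices to treat $k\le\lceil\ell^4\rceil$. Indeed, $\|\mathbf Y\|_{(k)}/\sqrt k$ is non-increasing in $k$, and $\zeta_T\Lambda_T\le\ell^2$ w.h.p. by Markov's inequality.

Set

$$R=\ell^{2/\alpha},\qquad\eta=(R\ell^2)^{-1},\qquad M=R^4\ell^{10}.$$

By (2) and a union bound, w.h.p. all $\xi_{ij,ts}$ are at most $R$. We work on this event. If an array $g$ satisfies

$$\max_i\mathcal E_i\le R^2\ell^3,\qquad\max_{i,b}\mathcal E_{ib}\le R^2\ell^2/M, \tag{B.2}$$

then Lemma 3 gives, for $k\le\lceil\ell^4\rceil$,

$$\|g\circ\mathbf X\|_{(k)}\le\Big(\sum_i\mathcal E_i\Big)^{1/2}+C\sqrt{k(p+T)}. \tag{B.3}$$

*Predictable scale.* Lemma 1 with $z^2=k(p+T)$ gives (B.1) with $\zeta_T=0$.

*Adapted scale.* Put $h_{i0}=0$ and write $h_{it}=h_{i,t-1}+(h_{it}-h_{i,t-1})$. The first part is predictable and is covered by Lemma 1. We split the second part by columns.

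The column $t=1$ contributes at most $C_0\|\mathbf X\|$.

For large $T$, columns with $t\ge2$ and $d_t\le M$ occur only when $d_t=t$. Their squared Frobenius norm has mean at most $Cp\sum_{t\le M}t^{-1}=O(p\log\ell)$. It is thus w.h.p. at most $p\sqrt\ell=o(p\Lambda_T^2)$.

On the remaining columns put $g_{it}=h_{it}-h_{i,t-1}$, and let $g$ be zero elsewhere. Take single dates as blocks, with $\Gamma_b=1$. Since $g_{it}^2\le R^2/d_t$, (B.2) holds, and $E\mathcal E_i\le\Lambda_T^2$. Then (B.3) yields (B.1) with

$$\zeta_T=\Big(\frac{\sum_i\mathcal E_i}{p\Lambda_T^2}\Big)^{1/2}+o(1). \tag{B.4}$$

*Unrestricted scale.* Choose the knots $t_0=1$ and $t_{b+1}=\min\{T,t_b+\lceil d_{t_b}/M\rceil\}$. Since $t\le d_t\le T$, we have $M/C\le N\le CM\ell$. Thus $J\to\infty$ and $J=O(\log\ell)$. Write $h=v+g$, where $v$ interpolates $h$ linearly between the knots.

We first bound the part $v$. Put $D_T=\sum_t1/d_t$, and note that $\Lambda_T^2$ has exact order $D_T\ell^2$. By (2), $E(h_{it}-h_{is})^2\le L^2\sum_{s<u\le t}1/d_u$. Every interval of knot indices is a disjoint union of at most $2J$ dyadic intervals, and there are at most $J$ dyadic levels. By Cauchy–Schwarz, $V_i(v)$ is at most $2J$ times the sum of the squared increments over all dyadic intervals. Hence $EV_i(v)\le2J^2L^2D_T$.

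So w.h.p. $\sum_iV_i(v)\le W:=pD_TJ^3$, and Lemma 2 gives

$$\|v\circ\mathbf X\|_{(k)}\le C\sqrt{k(p+T)}+CJ^3\sqrt{pD_T}.$$

The last term is $o(\sqrt p\,\Lambda_T)$.

For the part $g$, use the blocks $\{1\}$ and $(t_b,t_{b+1}]$. On blocks of length one, $g$ vanishes. A block of length $m_b\ge2$ has $m_b\le2d_{t_b}/M$, and $d_{t_b}\le d_t\le(1+2/M)d_{t_b}$ on it. Take $\Gamma_b$ from Lemma 4, and apply that lemma with $\sigma^2=L^2/d_{t_b}$. For large $T$ we have $\log m_b+C\le\log d_{t_b}$, so

$$E\mathcal E_{ib}\le\frac{L^2}{\pi^2}\,\frac{m_b(\log d_{t_b})^2}{d_{t_b}},\qquad E\mathcal E_i\le(1+2/M)\Lambda_T^2.$$

Lemma 4 also applies to each realised path, viewed as a non-random sequence. On our event, the same bounds therefore hold without expectations and with $R$ in place of $L$. This gives (B.2). Now (B.3) proves (B.1), with $\zeta_T$ as in (B.4). $\square$

**Proof of Theorem 2.** Let $a_{ts}$ and $\mu_t=a_{tt}$ be as in Lemma C1.

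*Step 1: choice of signs.* For signs $e_{jt}\in\{-1,1\}$, let $\Phi$ be the $k\times T$ matrix $(e_{jt}\mu_t)$. If the signs are independent and uniform, then

$$E\big\|\Phi\Phi'-|\mu|^2\mathbf I\big\|_F\le k|\mu|\max_t\mu_t\le L|\mu|/\ell,\qquad T^{-1}E|\Phi\mathbf 1|^2=k|\mu|^2/T.$$

Both are $o(|\mu|^2)$. We may therefore fix non-random signs such that $s_k(\Phi\boldsymbol\Pi)\ge(1-o(1))\Lambda_T$. Put $e_{jt}=1$ for $t\notin[1,T]$.

*Step 2: the model.* Let $x_{is}$, $s\in\mathbb Z$, be i.i.d. $N(0,1)$, and let $\beta_i$ be uniform signs, independent of each other and of the shocks. Form disjoint groups of series of sizes $p_1,\dots,p_k$. For $i$ in group $j$, set

$$z_{is}=\beta_ie_{js}x_{is},\qquad g_{it}=\sum_sa_{ts}z_{is}.$$

For the other series set $g_{it}=0$. Let $h_{ii,t}$ be the point of $[1-1/\ell,1+1/\ell]$ nearest to $1+g_{it}$.

Truncation does not enlarge increments, so (C.1) gives Assumption S with $\alpha=2$. In the adapted case, $h_{ii,t}$ depends only on $\beta_i$ and on the shocks up to time $t$.

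The series are independent. In group $j$, $y_{it}$ is $\beta_i$ times a function of $(z_{is})_s$, which is independent of $\beta_i$, so $Ey_{it}=0$. This proves (i) and (ii).

*Step 3: eigenvalues.* By (C.2), $g_{it}$ is Gaussian with standard deviation at most $L\ell^{-5}$. Hence w.h.p. no truncation occurs, and then

$$\mathbf Y=\mathbf X+\mathbf S+\mathbf N,\qquad S_{it}=\beta_ie_{jt}\mu_t,\qquad N_{it}=\beta_ie_{jt}(g_{it}z_{it}-\mu_t),$$

with zero rows of $\mathbf S$ and $\mathbf N$ outside the groups.

Let the columns of $V$ be an orthonormal basis of the row space of $\Phi\boldsymbol\Pi$. This matrix is non-random and $\boldsymbol\Pi V=V$. We have $\mathbf S=G\Phi$, where $G$ has orthogonal columns of norms $\sqrt{p_j}$. Thus

$$s_j(\mathbf SV)\ge\sqrt{p_j}\,s_k(\Phi\boldsymbol\Pi).$$

A quadratic form $z'Qz$ in independent standard normal variables has variance at most $2\|Q\|_F^2$. So, by (C.2), each entry of $\mathbf NV$ has second moment at most $2L^2\ell^{-10}$. It follows that $E\|\mathbf NV\|_F^2\le2pkL^2\ell^{-10}=o(p)$. Finally,

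$$s_j(\mathbf Y\boldsymbol\Pi)\ge s_j(\mathbf YV)\ge s_j(\mathbf SV)-\|\mathbf X\|-\|\mathbf NV\|_F,$$

which proves (5). $\square$

**Proof of Theorem 3.** Take $a_{ts}$ and $\mu_t$ from Lemma C1. Let $\mathbf x_t$ and $\mathbf f_t$, $t\le T$, be independent standard normal vectors. Split the series into pairs, and identify each pair with a complex number. We describe the construction for one pair, with shocks $x_t\in\mathbb C$.

Let $m_t\in\mathbb C$ be the corresponding pair of entries of $\mu_t\mathbf B\mathbf f_t$, replaced by zero if its modulus exceeds $1/\ell$. By (C.2), w.h.p. there is no replacement in any pair at any date. Also,

$$E|m_t|^2\le\mu_t^2/2,\qquad\|m_t\|_q\le C\sqrt q\,\mu_t\quad(q\ge2).$$

The idea is as follows. Rotating each $x_t$ separately can create the mean $m_t$, but in the unrestricted case the angles needed are too rough. We first apply rotations that preserve the joint law of the shocks and make the total angle smooth.

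*Step 1: construction.* With $R_m$ and $\Delta_\kappa$ from Lemma C2, put

$$\rho_t=R_{m_t}(|x_t|),\qquad\kappa_t=\rho_t|m_t|,\qquad w_t=\kappa_t/\mu_t,$$

where $0/0=0$. Let $\phi_t(0)=\arg x_t-\arg m_t$, where $\arg0=0$. For $\tau\in[0,1]$, solve the system

$$\dot\phi_t(\tau)=\sum_{1\le s\le T,\ s\ne t}a_{ts}v_s(\tau),\qquad v_s(\tau)=-w_s\sin\phi_s(\tau). \tag{B.5}$$

Define

$$\vartheta_t=\phi_t(1)-\phi_t(0)+\Delta_{\kappa_t}(\phi_t(1)),\qquad h_t=\frac{\rho_t}{|x_t|}e^{\mathrm i\vartheta_t}.$$

The $2\times2$ block of $\mathbf H_t$ is multiplication by $h_t$. The block of $\Sigma_t$ is then $|h_t|^2\mathbf I_2$, and $1\le|h_t|\le1+\ell^{-2}$. This proves the claims about $\Sigma_t$.

In the adapted case (B.5) is triangular. Hence $h_t$ is measurable with respect to $\mathcal F_t=\sigma(\mathbf x_s,\mathbf f_s:s\le t)$.

*Step 2: the law of the data.* Condition on all $\mathbf f_t$ and all $|x_t|$. Then $\phi(0)$ is uniform on the torus $(\mathbb R/2\pi\mathbb Z)^T$. The $t$-th component of the smooth vector field (B.5) does not depend on $\phi_t$, so the field has zero divergence. By Liouville's theorem, $\phi(\tau)$ is uniform on the torus for every $\tau$.

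The variable $h_tx_t$ has modulus $\rho_t$ and argument $\arg m_t+\phi_t(1)+\Delta_{\kappa_t}(\phi_t(1))$. By Lemma C2, given $(\mathbf f_t)$, the variables $u_t=h_tx_t-m_t$ are independent standard normal vectors in $\mathbb R^2$. Different pairs are independent given $(\mathbf f_t)$. Thus $(\mathbf f_t,\mathbf u_t)$ has the stated law, and (6) holds when no replacement occurs.

*Step 3: smoothness.* By Step 2, for fixed $\tau$ the triples $(m_s,|x_s|,\phi_s(\tau)\bmod2\pi)$ are independent over $s$, with a uniform third component independent of the other two. So the $v_s(\tau)$ are independent and symmetric. Since $E|x_s|^2=2$,

$$Ev_s(\tau)^2=\tfrac12Ew_s^2\le\tfrac12(1+\ell^{-2})^2,\qquad\|v_s(\tau)\|_q\le\|w_s\|_q\le Cq.$$

The inequalities of Khintchine and Minkowski give $\|\sum_sc_sv_s(\tau)\|_q\le Cq^{3/2}|c|$ for non-random $c$ and $q\ge2$.

Put $\Theta_t=\int_0^1\sum_{s=1}^Ta_{ts}v_s(\tau)\,d\tau$, where the term $s=t$ is now included. For $s<t$ write $\delta_{ts}=\sqrt{(t-s)/d_t}$. By (C.1),

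$$\|\Theta_t-\Theta_s\|_2\le(1+\ell^{-2})\frac L{\sqrt2}\,\delta_{ts},\qquad\|\Theta_t-\Theta_s\|_q\le Cq^{3/2}\delta_{ts}. \tag{B.6}$$

Since $a_{tt}v_t(\tau)=-\kappa_t\sin\phi_t(\tau)$, Lemma C2(b) gives

$$|\vartheta_t-\Theta_t|\le\kappa_t\int_0^1|\sin\phi_t(\tau)-\sin\phi_t(1)|\,d\tau+C\kappa_t^2\le\kappa_t\int_0^1|\dot\phi_t(\tau)|\,d\tau+C\kappa_t^2.$$

We have $\|\kappa_t\|_q\le Cq\mu_t$ and, by (C.2), $\|\dot\phi_t(\tau)\|_q\le Cq^{3/2}\ell^{-5}$. Moreover, $|h_t-e^{\mathrm i\vartheta_t}|\le|m_t|^2$. By Cauchy–Schwarz and (C.2),

$$\|h_t-e^{\mathrm i\Theta_t}\|_q\le Cq^{5/2}\mu_t\ell^{-5}\le Cq^{5/2}\ell^{-4}d_t^{-1/2}. \tag{B.7}$$

For $s<t$, both $1/d_t$ and $1/d_s$ are at most $2\delta_{ts}^2$. Hence (B.6) and (B.7) yield

$$\|h_t-h_s\|_2\le(L/\sqrt2+o(1))\delta_{ts},\qquad\|h_t-h_s\|_q\le Cq^{5/2}\delta_{ts}\quad(q\ge2).$$

Up to sign, the entries of the block are the real and imaginary parts of $h_t$. Expanding the exponential in (2) shows that they satisfy (2) with $\alpha=2/5$ for large $T$. $\square$

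**Proof of Corollary 5.** Note that $1+p/T=o(p\gamma_T)$.

(a) Suppose that $\widehat K=k\ge1$. Comparing the criterion at $k$ and at $0$, and using $K_{\max}\gamma_T\to0$, we get

$$\sum_{j\le k}\lambda_j\ge(1-e^{-k\gamma_T})\operatorname{tr}\widehat\Sigma=(1-o_P(1))kp\gamma_T.$$

By (3), w.h.p. $(1-o_P(1))\sqrt{kp\gamma_T}\le\zeta_T\Lambda_T\sqrt{p/T}$. This is the claim.

(b) Let $k=\lfloor(1-\delta)K_T\rfloor$. We may assume that $k\ge1$, since otherwise the bound on $\widehat K$ is trivial. As $\gamma_T\min(p,T)\to\infty$, we have $k=o(\ell^3)$ and $k=o(p)$. Apply Theorem 2 with $p_j=\lfloor p/k\rfloor$. By its part (ii), $p^{-1}\operatorname{tr}\widehat\Sigma\to_P1$.

By (5), w.h.p. $\lambda_j\ge(1+\delta)p\gamma_T$ for all $j\le k$. Passing from $K=j-1$ to $K=j$ lowers the logarithm in the criterion by at least $\lambda_j/\operatorname{tr}\widehat\Sigma$, which w.h.p. exceeds $\gamma_T$. The criterion is thus strictly decreasing on $\{0,\dots,\min(k,K_{\max})\}$. $\square$

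**Proof of Corollary 6.** By (6), the total variation distance between the two laws of the data tends to zero. This gives (a).

For (b), use Theorem 3 with $L=1$, $d_t=T$ and an unrestricted scale. Take $\theta=\min\{1,c_1/(5\pi^2)\}$ and $\mathbf B=b\mathbf 1$, where $b^2=\theta/(p\mu_1^2)$. For large $T$, $b\le1/2$. The second model has $\mathbf H_t=\mathbf I$ and i.i.d. shocks $\mu_1\mathbf B\mathbf f_t+\mathbf u_t$.

The two targets $\Sigma_t$ differ in norm by $\theta+o(1)$, and their inverses by $\theta/(1+\theta)+o(1)$. An estimator consistent in both models would give a test contradicting (a). $\square$

## C. Auxiliary results

**Lemma C1** *In the adapted and unrestricted cases there are real numbers $a_{ts}$, $1\le t\le T$, $s\in\mathbb Z$, such that $\mu_t=a_{tt}\ge0$, $\sum_t\mu_t^2\sim\Lambda_T^2$, and*

$$\sum_u(a_{tu}-a_{su})^2\le L^2(t-s)/d_t\qquad(s<t), \tag{C.1}$$

$$\mu_t^2\le\sum_ua_{tu}^2\le L^2\ell^{-10},\qquad\mu_t\le C\ell\,d_t^{-1/2}. \tag{C.2}$$

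*In the adapted case $a_{ts}=0$ for $s>t$. If $d_t=T$, then $\mu_t$ does not depend on $t$.*

**Proof.** Put $M=\ell^{10}$, $L'=L/(1+2M^{-1/2})$ and $\varrho_t=(1-M/d_t)_+$. In the adapted case let

$$\psi_t(\omega)=\frac{\varrho_t}{1-\varrho_te^{-\mathrm i\omega}}=\sum_{j\ge0}\varrho_t^{j+1}e^{-\mathrm ij\omega}.$$

In the unrestricted case let $\psi_t$ be the modulus of this function. Define

$$a_{ts}=\frac{L'}{2\pi\sqrt{d_t}}\int_{-\pi}^\pi e^{\mathrm i(t-s)\omega}\psi_t(\omega)\,d\omega.$$

These numbers are real, and the last two claims of the lemma are immediate.

In this proof, $\|\cdot\|$ is the norm of $L^2(d\omega/2\pi)$. From $|1-\varrho e^{-\mathrm i\omega}|^2=(1-\varrho)^2+4\varrho\sin^2(\omega/2)$ we get

$$|\psi_t(\omega)|\le\min\Big\{\frac1{1-\varrho_t},\ \frac1{2|\sin(\omega/2)|}\Big\}. \tag{C.3}$$

Since $1/(1-\varrho_t)=\max(1,d_t/M)$, in both cases and for $s<t$,

$$\|\psi_t\|^2=\sum_{j\ge1}\varrho_t^{2j}\le\frac{d_t}M,\qquad\|\psi_t-\psi_s\|^2\le\sum_{j\ge1}(\varrho_t^j-\varrho_s^j)\le\frac{t-s}M.$$

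The first bound and Parseval's identity give the first part of (C.2).

By (C.3), $\|(e^{\mathrm it\omega}-e^{\mathrm is\omega})\psi_t\|^2\le\|\sum_{j=0}^{t-s-1}e^{\mathrm ij\omega}\|^2=t-s$. The square root of the left side of (C.1) is therefore at most

$$L'\Big\{\sqrt{\frac{t-s}{d_t}}+\frac{\|\psi_t-\psi_s\|}{\sqrt{d_t}}+\big(d_s^{-1/2}-d_t^{-1/2}\big)\|\psi_s\|\Big\}.$$

As $1-\sqrt{d_s/d_t}\le\sqrt{(t-s)/d_t}$, this is at most $L'(1+2M^{-1/2})\sqrt{(t-s)/d_t}$. This proves (C.1).

In the adapted case $\mu_t=L'\varrho_td_t^{-1/2}$. In the unrestricted case, combine (C.3) with $\psi_t(\omega)\ge\varrho_t/(1-\varrho_t+|\omega|)$ to obtain

$$\frac1{2\pi}\int_{-\pi}^\pi\psi_t(\omega)\,d\omega=\frac1\pi\log\frac1{1-\varrho_t}+O(1)=\frac1\pi\log d_t+O(\log M),$$

uniformly in $t$. Since $\log M=o(\ell)$, the remaining claims about $\mu_t$ follow in both cases. $\square$

**Lemma C2** *Let $x\in\mathbb C$ have independent $N(0,1)$ real and imaginary parts, and let $m\in\mathbb C$ with $|m|\le1$.*

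*(a) There is an increasing map $R_m$ such that $R_m(|x|)$ has the law of $|x+m|$ and $\rho\le R_m(\rho)\le(1+|m|^2)\rho$.*

*(b) For $\kappa\ge0$ there is a $2\pi$-periodic function $\Delta_\kappa$ with $|\Delta_\kappa(\phi)+\kappa\sin\phi|\le C\kappa^2$ and the following property. If $\phi$ is uniform and $\kappa=\rho|m|$, then $\phi+\Delta_\kappa(\phi)$ has, modulo $2\pi$, the law of $\arg(x+m)-\arg m$ given $|x+m|=\rho$.*

**Proof.** Let

$$I_0(z)=\frac1{2\pi}\int_{-\pi}^\pi e^{z\cos\phi}\,d\phi=\sum_{j\ge0}\frac{(z/2)^{2j}}{(j!)^2}.$$

In polar coordinates, $|x+m|$ has density proportional to $\rho e^{-\rho^2/2}I_0(\rho|m|)$. The conditional density of the angle in (b) is proportional to $e^{\kappa\cos\phi}$.

(a) The function $I_0$ increases on $[0,\infty)$. Comparing power series gives $I_0'(z)\le(z/2)I_0(z)$, so $I_0(z)e^{-z^2/4}$ decreases. By monotonicity of the two likelihood ratios, $|x+m|$ lies stochastically between $|x|$ and $(1-|m|^2/2)^{-1/2}|x|$. Take $R_m$ to be the quantile transform, and note that $(1-|m|^2/2)^{-1/2}\le1+|m|^2$.

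(b) The function $G(u)=I_0(\kappa)^{-1}\int_0^ue^{\kappa\cos\phi}d\phi$ is an increasing bijection of $[-\pi,\pi]$. Put $\Delta_\kappa(\phi)=G^{-1}(\phi)-\phi$ and extend it periodically. This gives the required law.

For $\kappa\le1$ we have $G(u)=u+\kappa\sin u+O(\kappa^2)$ uniformly in $u$, and hence $G^{-1}(\phi)=\phi-\kappa\sin\phi+O(\kappa^2)$. For $\kappa>1$ the bound follows from $|\Delta_\kappa|\le2\pi$. $\square$
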